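# A Short Proof of Validity for the Markov Chain Marginal Bootstrap With Smooth Monotone Scores

Claude

*Autonomous unpublished manuscript*

The main theorem of He and Hu (2002) asserts that the Markov chain marginal bootstrap (MCMB) for an M estimator of linear regression is close in mean square to a stationary autoregression with the correct limiting covariance. We give a short proof under their assumptions: iid errors, a convex objective, a score with Lipschitz derivative, an asymptotically nonsingular design, and third-moment bounds. It rests on one matrix identity and one contraction argument, and it allows chains of length $\exp\{o(n^{1/3})\}$. The approximation always holds outside an event whose bootstrap probability vanishes faster than any power of $n$. No event need be excluded if the iterates are kept within distance $\exp\{o(n^{1/3})\}$ of the estimate. A counterexample shows that some such qualification is necessary, so the original statement requires a correction.

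KEY WORDS: Autoregression; Contraction mapping; Gauss–Seidel iteration; M estimator; Regression.

## 1. INTRODUCTION

The distribution of an M estimator can be approximated by resampling its estimating function, as in Parzen, Wei, and Ying (1994) and Hu and Zidek (1995). Each resample then calls for the solution of $p$ simultaneous equations. The MCMB of He and Hu (2002) replaces this system by a single sweep through $p$ scalar equations. Variants and extensions were developed by Kocherginsky, He, and Mu (2005), Kocherginsky and He (2007), and Li (2007).

The basic justification of the method is Theorem 1 of He and Hu (2002), on regression with smooth scores. Their proof is the only one that we know. It locates the eigenvalues of an iteration matrix by a calculation with complex quadratic forms, and it identifies the stationary covariance through a Kronecker product. It then passes from least squares to general scores by way of a truncation lemma, uniform consistency of the whole chain, and an elimination argument written out for $p=2$.

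Our proof uses two observations. First, a one-line identity shows both that the linearized sweep is a contraction and that it preserves the desired covariance. Second, a contraction survives a small perturbation. Unless a resampled sum is unusually large, the actual sweep therefore maps a small ball around the estimate into itself. Existence of the roots, consistency of the chain, and the error bound all follow, for every $p$.

One correction is unavoidable. The original theorem claims convergence in bootstrap mean square, but very rare resamples can produce enormous roots. Proposition 1 below shows that the claim is false if no provision is made for them. We prove it under the original assumptions once these resamples are excluded, or once the root search is given a finite range, which may grow faster than any power of $n$. For two broad classes of problems we also obtain the claim with neither provision.

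The triangular splitting and the approximating autoregression are due to He and Hu. The matrix identity is classical for the Gauss–Seidel method, where it verifies the convergence criterion of Stein (1952). It also underlies the link between that method and the Gaussian Gibbs sampler (Goodman and Sokal 1989; Roberts and Sahu 1997; Fox and Parker 2017, thm. 2). The perturbation step follows the principle of stability by linearization (Perron 1929). Our counterexample, and the tail condition that rules it out, are modeled on the treatment of the bootstrapped median by Ghosh, Parr, Singh, and Babu (1984).

Section 2 describes the algorithm and states the theorem. Section 3 examines the chain with an unrestricted range, and Section 4 compares the two proofs. All proofs are in the Appendix, and none relies on a result of He and Hu.

## 2. METHOD AND THEORY

Let $Y_i=x_i'\beta+e_i$, where $x_1,x_2,\ldots$ is a fixed sequence in $R^p$ and the $e_i$ are independent copies of a random variable $e$. Let $\rho$ be convex, so that $\psi=\rho'$ is nondecreasing, and let $\hat\beta$ be any solution of

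$$\sum_{i=1}^n x_i\psi(Y_i-x_i'\hat\beta)=0. \tag{1}$$

Write $Q_n=n^{-1}\sum_i x_ix_i'$, $r_i=Y_i-x_i'\hat\beta$, $\bar\psi=n^{-1}\sum_i\psi(r_i)$, and $z_i=\psi(r_i)-\bar\psi$. Probability and expectation given the data are denoted by $P_*$ and $E_*$.

### 2.1 The Algorithm

For $i\le n$, $j\le p$, and every integer $k$, draw $z_{ij}^{*(k)}$ independently from the empirical distribution of $z_1,\ldots,z_n$. Start from $\hat\beta^{(0)}=\hat\beta$. Sweep $k\ge1$ finds $\hat\beta_j^{(k)}$, for $j=1,\ldots,p$ in turn, from

$$\sum_{i=1}^n x_{ij}\,\psi\Big(Y_i-\sum_{l\le j}x_{il}\hat\beta_l^{(k)}-\sum_{l>j}x_{il}\hat\beta_l^{(k-1)}\Big)=\sum_{i=1}^n x_{ij}z_{ij}^{*(k)}. \tag{2}$$

The chain is run for $K_n$ sweeps.

Equation (2) may have no root or many. By an *implementation* we mean any measurable rule that returns a number for each equation, subject to one requirement: if the equation has exactly one root, and that root is within distance 1 of $\hat\beta_j$, then the rule returns it. This covers the original algorithm, however missing or multiple roots are handled.

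An implementation has *range* $b_n\ge1$ if $|\hat\beta_j^{(k)}-\hat\beta_j|\le b_n$ for all $j$, all $k\le K_n$, and all resamples. A root search confined to $[\hat\beta_j-b_n,\hat\beta_j+b_n]$ is an example.

### 2.2 Asymptotic Validity

Let $n^{1/2}(\hat\beta-\beta)\to N(0,\Sigma)$ in distribution, and put $V_{n,k}=n^{1/2}(\hat\beta-\hat\beta^{(k)})$. He and Hu call $\hat\beta$ *MCM bootstrappable* if there are stationary ergodic sequences

$$Z_{n,k}=\Lambda_nZ_{n,k-1}+u_{n,k},\qquad k=0,\pm1,\ldots, \tag{3}$$

that meet four requirements:

(P1) $\Lambda_n\to\Lambda$, and the spectral radius of $\Lambda$ is less than 1.

(P2) For fixed $n$, the $u_{n,k}$ are iid, centered, and square integrable.

(P3) $u_{n,1}\to N(0,\Sigma-\Lambda\Sigma\Lambda')$ in distribution.

(P4) For some $K_n\to\infty$, almost surely $E_*\|V_{n,k}-Z_{n,k}\|^2\to0$ as $n,k\to\infty$ with $k\le K_n$.

### 2.3 M Estimators With Smooth Score Functions

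Least squares shows where (3) comes from. Suppose for the moment that $\psi(r)=r$ and $Q_n=Q$. Let $A$ be the lower triangular part of $Q$, including its diagonal $D$. Then a sweep reads

$$AV_{n,k}+(Q-A)V_{n,k-1}=w_k,$$

where $w_k$ has independent coordinates and covariance proportional to $D$. Both the stability of this recursion and its covariance follow from the relation $A+A'-Q=D$.

For general scores we assume the following:

(C1) $\psi'$ is Lipschitz.

(C2) $E\psi(e)=0$, $E|\psi(e)|^3<\infty$, and $\gamma=E\psi'(e)\ne0$.

(C3) $Q_n$ tends to a positive definite matrix $Q$, and $\sum_{i=1}^n\|x_i\|^3=O(n)$.

These are the conditions of He and Hu without their (C3)(b), an assumption on the limit of the estimating function that we do not need. Put $\sigma^2=E\psi^2(e)$ and $\Sigma=(\sigma/\gamma)^2Q^{-1}$.

**Theorem 1.** Let $\rho$ be convex, let (C1)–(C3) hold, and let $K_n\to\infty$ with $\log K_n=o(n^{1/3})$. Then $n^{1/2}(\hat\beta-\beta)\to N(0,\Sigma)$. Moreover, for almost every data sequence there are stationary ergodic sequences (3) satisfying (P1)–(P3), and constants $C<\infty$ and $\lambda<1$, for which every implementation has the following properties.

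(a) There are events $\Omega_n$, with $P_*(\Omega_n^c)=O(n^{-q})$ for every $q$, such that

$$\big(E_*\|V_{n,k}-Z_{n,k}\|^2\,1_{\Omega_n}\big)^{1/2}\le C\lambda^k+o(1) \tag{4}$$

uniformly in $1\le k\le K_n$. For large $n$, on $\Omega_n$ each equation of the first $K_n$ sweeps has exactly one root, and that root is returned.

(b) If the implementation has range $b_n$ with $\log b_n=o(n^{1/3})$, then (4) holds without the indicator. Thus (P4) holds, and $\hat\beta$ is MCM bootstrappable.

*Remark 1.* The original proof uses the statement $\max_{k\le K_n}\|\hat\beta^{(k)}-\beta\|\to0$ inside bootstrap expectations, as if it held for every resample. Whenever it does hold in that sense, part (b) applies with $b_n=1$. In general it holds only in bootstrap probability.

*Remark 2.* Consistency in distribution needs no restriction on the range. In the series $Z_{n,k}=\sum_{l\ge0}\Lambda^lu_{n,k-l}$ constructed below, each partial sum has a normal limit by (P2) and (P3), and the tail is uniformly small in mean square. The limiting covariances $\Lambda^l(\Sigma-\Lambda\Sigma\Lambda')\Lambda'^{\,l}$ sum to $\Sigma$. By part (a), the bootstrap law of $V_{n,k}$ therefore tends almost surely to $N(0,\Sigma)$ as $n,k\to\infty$ with $k\le K_n$.

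## 3. THE CHAIN WITH AN UNRESTRICTED RANGE

Call an implementation *exact* if it returns the root nearest to $\hat\beta_j$ whenever (2) has a root. For such a chain the indicator in (4) cannot always be removed, even in a location model.

**Proposition 1.** Let $p=1$, $x_i=1$, and $\beta=0$. Let $\psi(r)=r$ for $r\le0$ and $\psi(r)=1-\exp(-r)$ for $r>0$. There is an error density for which (C1)–(C3) hold and (1) and (2) always have unique roots, but the exact chain violates (P4) for every sequence (3) satisfying (P1) and (P2).

In this example $n^{-1}\sum_i\psi(Y_i-b)\to E\psi(e-b)$, which has a continuous and strictly negative derivative in $b$. Condition (C3)(b) of He and Hu, read with the sign that a nondecreasing score forces, therefore holds as well.

The example combines a score that is bounded above with errors that have no positive moment. In more ordinary problems the exact chain limits its own range.

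**Corollary 1.** Let $\rho$ be convex and let (C1)–(C3) hold. Suppose that one of the following is true:

(i) For some $a>0$, $|\psi(r)|\ge|r|^a$ whenever $|r|$ is large.

(ii) The model has an intercept, $E|e|^a<\infty$ for some $a>0$, and for some $d>0$ every nonzero $x_{ij}$ satisfies $|x_{ij}|\ge(i+1)^{-d}$.

Then $\hat\beta$ is MCM bootstrappable under the exact implementation, with any $K_n\to\infty$ such that $K_n=o(\log n)$.

## 4. DISCUSSION AND CONCLUSIONS

Three comments relate these results to those of He and Hu (2002).

1. Identity (A.1) below replaces both the eigenvalue calculation in their Lemma A.1 and the covariance argument in their Lemma A.2. The invariant ball replaces the uniform convergence and coordinate elimination arguments. Their truncation lemma is unnecessary because, given the data, the resampled scores are already bounded by $Cn^{1/3}$. Least squares needs no separate treatment.

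2. Their Lemma A.3 allows $K_n=o(n^{1-\epsilon})$, and they remark that any power of $n$ is possible for bounded scores. Theorem 1 allows $\log K_n=o(n^{1/3})$, whether or not the score is bounded. We do not claim that this rate is sharp.

3. We have treated their Theorem 1 only. Their separate results on nonsmooth scores and on maximum likelihood are not considered here.

## APPENDIX: PROOFS OF MAIN RESULTS

Besides the contraction mapping theorem and the iid strong law, the proof of Theorem 1 uses three standard facts about independent centered variables $\xi_i$.

- *Kolmogorov's strong law* (Chung 1974). If $a_n\uparrow\infty$ and $\sum_iE\xi_i^2/a_i^2<\infty$, then $a_n^{-1}\sum_{i\le n}\xi_i\to0$ almost surely.
- *Lyapunov's theorem* (Chung 1974). If the row sums of a triangular array have convergent variances, and the third absolute moments in row $n$ sum to $o(1)$, then the row sums are asymptotically normal with the limiting variance. The vector version follows by taking linear combinations.
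- *Hoeffding's inequality* (Hoeffding 1963). If $|\xi_i|\le a_i$, then $P(|\sum_i\xi_i|\ge y)\le2\exp\{-y^2/(2\sum_ia_i^2)\}$ for $y>0$.

The positive constants $c$ and $C$ may change from line to line. They may depend on the data sequence, but not on $n$, $k$, or the resamples.

Let $A$ be the lower triangular part of $Q$, including its diagonal $D$. Put $\Lambda=I-A^{-1}Q$ and $\|v\|_Q=(v'Qv)^{1/2}$.

**Lemma A.1.** We have $Q^{-1}-\Lambda Q^{-1}\Lambda'=A^{-1}D(A')^{-1}$, and there is $\lambda<1$ such that $\|\Lambda v\|_Q\le\lambda\|v\|_Q$ for all $v$.

*Proof.* Multiplying out gives

$$Q^{-1}-\Lambda Q^{-1}\Lambda'=A^{-1}(A+A'-Q)(A')^{-1}=A^{-1}D(A')^{-1}. \tag{A.1}$$

The right side is positive definite. Hence so is $I-WW'$, where $W=Q^{1/2}\Lambda Q^{-1/2}$. Take $\lambda$ to be the largest singular value of $W$. ∎

The second lemma concerns only the original sample. Let

$$M_n(b)=n^{-1}\sum_{i=1}^nx_ix_i'\psi'(Y_i-x_i'b).$$

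Because $\psi'\ge0$, this matrix is nonnegative definite, and $\gamma>0$.

**Lemma A.2.** Under the conditions of Theorem 1, $n^{1/2}(\hat\beta-\beta)\to N(0,\Sigma)$. Almost surely, $\hat\beta\to\beta$ and

(i) $\sup_{\|t\|\le\delta_n}\|M_n(\hat\beta-t)-\gamma Q\|\to0$ for every sequence $\delta_n\to0$;

(ii) $n^{-1}\sum_iz_i^2\to\sigma^2$ and $\sum_i|z_i|^3=O(n)$.

*Proof.* For $|r|\ge1$, compare $\psi'(r)$ with the integral of $\psi'$ over the unit interval that extends from $r$ toward 0. By (C1) and monotonicity, $\psi'(r)\le C+|\psi(r)-\psi(0)|$. Thus, for all $r$,

$$0\le\psi'(r)\le C(1+|\psi(r)|), \tag{A.2}$$

and $\psi'(e)$ has finite variance.

By (C3), $\|x_i\|=O(i^{1/3})$, and summation by parts gives $\sum_i(1+\|x_i\|^3)i^{-4/3}<\infty$. Hence $\sum_i\|x_i\|^2i^{-4/3}$ and $\sum_i\|x_i\|^4i^{-2}$ are finite. Kolmogorov's law now yields, almost surely,

$$g_n:=n^{-1}\sum_ix_i\psi(e_i)=o(n^{-1/3})\qquad\text{and}\qquad M_n(\beta)\to\gamma Q.$$

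By (C1) and (C3), $\|M_n(b)-M_n(\beta)\|\le C\|b-\beta\|$. So for large $n$ we have $M_n(b)\ge cI$ whenever $\|b-\beta\|\le c$. From (1),

$$g_n=\Big\{\int_0^1M_n\big(\beta+s(\hat\beta-\beta)\big)\,ds\Big\}(\hat\beta-\beta). \tag{A.3}$$

Taking the inner product with $\hat\beta-\beta$ gives $\|g_n\|\ge c\min(\|\hat\beta-\beta\|,c)$. Therefore $\hat\beta-\beta=o(n^{-1/3})$, and (i) follows. The matrix in (A.3) tends to $\gamma Q$, and $n^{1/2}g_n\to N(0,\sigma^2Q)$ by Lyapunov's theorem. This proves asymptotic normality.

Finally, $\max_{i\le n}|r_i-e_i|\le Cn^{1/3}\|\hat\beta-\beta\|\to0$. By (C1) and (A.2),

$$|\psi(r_i)-\psi(e_i)|\le o(1)\,(1+|\psi(e_i)|)$$

uniformly in $i\le n$. The strong law for the first three moments of $\psi(e_i)$ gives $\bar\psi\to0$ and then (ii). ∎

### Proof of Theorem 1

Fix a data sequence for which the almost sure conclusions of Lemma A.2 hold, and take $n$ large. We drop the subscript $n$ from $u$, $V$, and $Z$. For part (a), set $b_n=1$ in the formulas below; the range is used only in the last paragraph.

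*The autoregression.* Let $w_k$ have coordinates $n^{-1/2}\sum_ix_{ij}z_{ij}^{*(k)}$, $j\le p$, and define

$$u_k=(\gamma A)^{-1}w_k,\qquad Z_k=\sum_{l\ge0}\Lambda^lu_{k-l}.$$

The $u_k$ are iid, centered, and bounded, so the series converges by Lemma A.1. As a moving average of an iid sequence, $Z_k$ is stationary and ergodic. It satisfies (3), (P1), and (P2) with $\Lambda_n=\Lambda$.

The coordinates of $w_k$ are independent. By (C3), Lemma A.2(ii), and Lyapunov's theorem, $w_k\to N(0,\sigma^2D)$. By (A.1), this is (P3). Also $E_*\|u_k\|^2\le C$, and hence $E_*\|Z_0\|^2\le C$.

*The exceptional event.* Put $\ell_n=\log(nK_nb_n)$ and $\delta_n=(\ell_n/n^{1/3})^{1/4}$, so that $\delta_n\to0$. Let

$$\Omega_n=\big\{n^{-1/2}\|u_k\|_Q\le(1-\lambda)\delta_n/2\ \text{ for }1\le k\le K_n\big\}.$$

Outside $\Omega_n$, one of the $pK_n$ sums $\sum_ix_{ij}z_{ij}^{*(k)}$ exceeds $cn\delta_n$ in absolute value. Lemma A.2(ii) gives $\max_i|z_i|\le Cn^{1/3}$, and $\sum_ix_{ij}^2\le Cn$. Since $n^{1/3}\delta_n^2=\ell_n/\delta_n^2$, Hoeffding's inequality yields

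$$P_*(\Omega_n^c)\le2pK_n\exp(-c\ell_n/\delta_n^2)=O\big((nb_n)^{-q}\big)\quad\text{for every }q. \tag{A.4}$$

*The invariant ball.* Let $t^{(k)}=\hat\beta-\hat\beta^{(k)}$ and $G(t)=n^{-1}\sum_ix_i\psi(r_i+x_i't)$. Then $G(0)=0$, and the Jacobian of $G$ is $M_n(\hat\beta-t)$. Define $F=(F_1,\ldots,F_p)'$ by

$$F_j(t,s)=G_j(t_1,\ldots,t_j,s_{j+1},\ldots,s_p).$$

With $t=t^{(k)}$ and $s=t^{(k-1)}$, the $p$ equations (2) say that $F(t,s)=n^{-1/2}w_k$. Equivalently,

$$t=\Lambda s+n^{-1/2}u_k+R(t,s),\qquad R(t,s):=t-\Lambda s-(\gamma A)^{-1}F(t,s). \tag{A.5}$$

If $G(t)$ were $\gamma Qt$, then $F(t,s)$ would be $\gamma A(t-\Lambda s)$ and $R$ would vanish. The partial derivatives of $R$ are therefore fixed linear combinations of the entries of $M_n(\hat\beta-v)-\gamma Q$, at the points $v=(t_1,\ldots,t_j,s_{j+1},\ldots,s_p)'$. Let $B=\{t:\|t\|_Q\le\delta_n\}$. By Lemma A.2(i), there is $\epsilon_n\to0$ such that, on $B\times B$,

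$$R(0,0)=0,\qquad\|R(t,s)-R(\tilde t,\tilde s)\|_Q\le\epsilon_n\big(\|t-\tilde t\|_Q+\|s-\tilde s\|_Q\big). \tag{A.6}$$

We may assume that $4\epsilon_n\le1-\lambda$.

Suppose that $\Omega_n$ occurs, $1\le k\le K_n$, and $s=t^{(k-1)}\in B$. As a function of $t\in B$, the right side of the first equation in (A.5) is a contraction, and its norm is at most

$$\lambda\delta_n+(1-\lambda)\delta_n/2+2\epsilon_n\delta_n\le\delta_n.$$

It therefore has a fixed point $t\in B$. The function $G_j$ is nondecreasing in its $j$th argument, with derivative $\gamma Q_{jj}+o(1)>0$ at $(t_1,\ldots,t_j,s_{j+1},\ldots,s_p)$. So for $j=1,\ldots,p$ in turn, $t_j$ is the only root of the $j$th equation. Because $|t_j|\le C\delta_n\le1$, every implementation gives $t^{(k)}=t$.

Since $t^{(0)}=0$, induction shows that on $\Omega_n$ the chain stays in $B$ and satisfies (A.5) for $1\le k\le K_n$.

*The error bound.* Multiply (A.5) by $n^{1/2}$ and apply (A.6). On $\Omega_n$,

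$$V_k=\Lambda V_{k-1}+u_k+\eta_k,\qquad\|\eta_k\|_Q\le\epsilon_n\big(\|V_k\|_Q+\|V_{k-1}\|_Q\big). \tag{A.7}$$

Write $\|X\|_*=(E_*\|X\|_Q^21_{\Omega_n})^{1/2}$. The number $\mu=\max_{0\le k\le K_n}\|V_k\|_*$ is finite, and (A.7) gives $\mu\le(\lambda+2\epsilon_n)\mu+C$. Hence $\mu=O(1)$.

Subtract (3) from (A.7) and iterate from $V_0=0$ to obtain

$$\|V_k-Z_k\|_*=\Big\|-\Lambda^kZ_0+\sum_{l=0}^{k-1}\Lambda^l\eta_{k-l}\Big\|_*\le C\lambda^k+\frac{2\epsilon_n\mu}{1-\lambda}.$$

This proves (a).

For (b), every resample satisfies $\|V_k\|\le Cn^{1/2}b_n$ and $\|Z_k\|\le Cn^{1/2}\max_i|z_i|\le Cn$. The contribution of $\Omega_n^c$ to $E_*\|V_k-Z_k\|^2$ is thus at most $C(nb_n)^2P_*(\Omega_n^c)$, which tends to 0 by (A.4). ∎

### Proof of Proposition 1

Let $U$ be uniform on $(0,1)$. According to an independent fair coin, let $e$ equal $\exp(U^{-2})$ or $-\kappa U$, where $\kappa=2E\psi(\exp(U^{-2}))$. Then $e$ has a density, and $\psi(e)$ is bounded and centered. The function $\psi'(r)=\min\{1,\exp(-r)\}$ is positive and Lipschitz, so (C1)–(C3) hold.

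We have $P\{e>\exp(n^{3/2})\}=n^{-3/4}/2$, and hence

$$P\Big\{\max_{i\le n}e_i\le\exp(n^{3/2})\Big\}\le\exp(-n^{1/4}/2).$$

By the Borel–Cantelli lemma and $\hat\beta\to0$, almost surely $r_{\max}:=\max_ir_i\ge\exp(n^{3/2})-1$ for large $n$.

Both $\psi$ and $G(t)=n^{-1}\sum_i\psi(r_i+t)$ are concave and increase strictly from $-\infty$ to 1. Thus (1) has a unique root, and $\bar\psi=G(0)=0$. Each $t=\hat\beta-\hat\beta^{(k)}$ is the unique solution of $G(t)=\bar z^*$, where $\bar z^*<1$ is the mean of the resample. Because $\bar\psi=0$, we have $\min_ir_i\le0\le r_{\max}$, and so $G'(0)\ge1/n$. By concavity, $t-\bar z^*/G'(0)\ge0$ for every resample.

With probability at least $n^{-n}$, all $n$ draws equal $\psi(r_{\max})$. In that case $t\ge0$, and the term of $G$ with the smallest residual shows that

$$\exp(-r_{\max})=1-G(t)\ge n^{-1}\exp(-t).$$

Hence $t\ge r_{\max}-\log n$ for that resample. Since $E_*\bar z^*=0$,

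$$E_*t=E_*\{t-\bar z^*/G'(0)\}\ge n^{-n}(r_{\max}-\log n-n)\to\infty.$$

Under (P1) and (P2), a stationary solution of (3) equals $\sum_{l\ge0}\Lambda_n^lu_{n,k-l}$ for large $n$, and so it has mean 0. Consequently $E_*|V_{n,k}-Z_{n,k}|^2\ge n(E_*t)^2\to\infty$ almost surely, uniformly in $k\ge1$. ∎

### Proof of Corollary 1

In case (i), (C2) implies $E|e|^a<\infty$. In both cases, then, the Borel–Cantelli lemma gives $|e_i|\le i^{1/a}$ for all large $i$, almost surely. Together with Lemma A.2, this gives $\max_i|r_i|\le n^C$ for large $n$.

With $\tau=\hat\beta_j-\hat\beta_j^{(k)}$, equation (2) takes the form

$$H(\tau):=\sum_ix_{ij}\{\psi(v_i+x_{ij}\tau)-z_i^*\}=0,\qquad v_i=r_i+\sum_{l\ne j}x_{il}t_l,$$

where $\hat\beta_l-t_l$ is the current value of coordinate $l$. Every term of $H$ is nondecreasing in $\tau$. Suppose that all $|t_l|\le m$ for some $m\ge n$, so that $|v_i|\le m^C$. We claim that $H$ has a root with $|\tau|\le m^{C_0}$, where $C_0\ge1$ does not depend on $n$, $m$, $j$, or the resample.

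In case (i), $\psi$ grows at most quadratically by (C1), so the absolute values of the terms of $H(0)$ sum to at most $m^C$. Fix an index $h$, independent of $n$, with $x_{hj}\ne0$. For $\tau=m^{C_0}$ and $C_0$ large enough,

$$H(\tau)\ge|x_{hj}|\,(|x_{hj}|\tau-m^C)^a-m^C>0.$$

In the same way $H(-\tau)<0$, which proves the claim.

In case (ii), the intercept gives $\bar\psi=0$, so $z_i^*=\psi(r_i^*)$ for some residual $r_i^*$. A term with $x_{ij}\ne0$ vanishes at $\tau_i=(r_i^*-v_i)/x_{ij}$. Thus $H$ has a root between the smallest and the largest $\tau_i$. The design condition gives $|\tau_i|\le m^{C_0}$.

Apply the claim to the first $pK_n$ equations in succession, starting from $m=n$. The exact implementation then has a range $b_n$ with

$$\log b_n=C_0^{\,pK_n}\log n=n^{o(1)},$$

and Theorem 1(b) applies. ∎
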